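# On Idle Fluents in Action Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

In Varzinczak's semantics for action theory change, no two worlds of a model agree on all fluents. This choice makes no difference to the laws that a theory entails. It does make a difference to plans: adding *idle* fluents, which no law mentions, can invalidate them. We ask how many idle fluents it takes until the valid sequential plans, for a given initial condition and goal, are exactly those of standard Kripke semantics. For a theory with $f$ fluents, we show that either no finite number is enough or $O(f2^f)$ are. This bound is optimal up to a constant factor, even for modular theories of size polynomial in $f$ that arise from a complete deterministic theory by one contraction. Deciding whether a finite number is enough is 2EXPTIME-complete, again already after one contraction. For unrestricted theories, deciding whether none is needed is 2EXPSPACE-complete. Behind the upper bound is a result on automata: if finitely many tokens can explore an $n$-state automaton on finite words, then finitely many can do so without communicating, with $O(n\log n)$ bits of memory each.

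## 1. Introduction

Suppose that an agent has to get a coffee from a machine in the dark. She used to believe that pressing the button puts a cup in the left slot. After one disappointment she has contracted this effect law, and her theory now allows the cup to appear on either side. She can press the button and reach for one slot. If she misses, the machine takes the cup back and returns to its previous state. Once she holds the cup, further attempts do no harm. Is there a sequence of attempts that is sure to succeed?

In standard Kripke semantics there is none, since for every sequence some model always serves the other side. The models of Varzinczak (2010) give a different answer. There a world *is* a valuation, so the machine really returns to the same world, and that world has a transition to the left or one to the right. Trying left and then right is a valid plan.

Now let the knowledge engineer add a fluent to the vocabulary and write no law about it. The plan is lost, for in some model the new fluent makes the machine serve right and then left. A longer plan still works. More fluents defeat that one too, and in this example the process never ends. In other examples it ends after one fluent.

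Idle fluents thus stand for hidden state, and they lead step by step from the one semantics towards the other. We ask whether they arrive, and how late this can happen. Call the least number of idle fluents for which the two semantics have the same sequential plans the *threshold* of a planning problem. We prove the following.

- With $f$ fluents, the threshold is either infinite or $O(f2^f)$, whatever the number of laws and actions (Theorem 3.2).
- A complete deterministic theory has threshold $0$. One contraction of an effect law can give it a finite threshold of at least $(f-4)2^{f-2}$, for all large $f$ (Theorem 4.1).
- Finiteness of the threshold is 2EXPTIME-complete, even after one such contraction (Theorem 5.1). For unrestricted theories, having threshold $0$ is 2EXPSPACE-complete (Theorem 5.2).

In the lower bounds, the initial condition admits several states.

A finite threshold amounts to *explorability* of an $n$-state automaton, where $n\le 2^f+1$ (Hazard & Kuperberg, 2023). Exploring an automaton can require a number of tokens that is doubly exponential in $n$ (Bertrand, Dewaskar, Genest, Gimbert, & Godbole, 2019). A model that so much as counts these tokens needs exponentially many fluents in $n$. Our main contribution is that no counting is necessary, and that the worst-case memory per token is $\Theta(n\log n)$ bits.

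Section 2 fixes the definitions. Sections 3 and 4 give the upper and the lower bound, and Section 5 treats the decision problems. We compare with earlier work in Section 6 and then conclude.

## 2. Logical Preliminaries

### 2.1 Action Theories and Their Models

Let $\mathfrak{Prop}$ be a set of $f$ fluents and $\mathfrak{Act}$ a finite set of actions. Following Varzinczak (2010), an *action theory* $\mathcal T$ is a finite set of *static laws* $\varphi$, *effect laws* $\varphi\to[a]\psi$ and *executability laws* $\varphi\to\langle a\rangle\top$, where $\varphi$ and $\psi$ are Boolean. A model satisfies $\mathcal T$ if every law is true at every world. The theory is *modular* if all its Boolean consequences follow from its static laws.

**Definition 2.1 ($h$-Model)** *For $h\in\mathbb N$, an $h$-model is a Kripke model whose worlds are pairs $(v,z)$, where $v$ is the world's valuation of $\mathfrak{Prop}$ and $z\in\{0,1\}^h$. An $\infty$-model is any Kripke model. We write $\mathcal T\models_h\Phi$ if $\Phi$ is true at all worlds of all $h$-models of $\mathcal T$.*

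The $0$-models are Varzinczak's models. The $h$-models are his models over a vocabulary enlarged by $h$ *idle fluents*. These occur in no law, and in particular in no frame axiom.

### 2.2 Plans and Thresholds

A *planning problem* is a triple $\Pi=(\mathcal T,\iota,\gamma)$ with a Boolean initial condition $\iota$ and a Boolean goal $\gamma$. As usual in modal action theories, plans are validated with diamonds.

**Definition 2.2 (Plans, Threshold)** *For $h\in\mathbb N\cup\{\infty\}$, let*
$$P_h=\{a_1\cdots a_L\in\mathfrak{Act}^*:\ \mathcal T\models_h\iota\to\langle a_1\rangle\cdots\langle a_L\rangle\gamma\}.$$
*The threshold $\theta(\Pi)$ is the least $h\in\mathbb N$ with $P_h=P_\infty$, and is $\infty$ if there is none.*

Clearly $P_0\supseteq P_1\supseteq\dots\supseteq P_\infty$.

For example, let $\mathcal T=\{\langle a\rangle\top,\ p\to[a]\neg p\}$ and $\iota=\gamma=\neg p$. In a $0$-model, the $\neg p$-world either has a loop or leads to the $p$-world and back. So $aa\in P_0$. The $1$-model
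$$(\neg p,0)\to(\neg p,1)\rightleftarrows(p,0)$$
refutes every nonempty plan at one of its two $\neg p$-worlds. Hence $\theta=1$.

### 2.3 Runs and Runners

Action $a$ is *required* at a valuation $v$ if $v$ satisfies the antecedent of an executability law for $a$. A valuation is an *$a$-outcome* of $v$ if it satisfies the consequents of all effect laws for $a$ whose antecedents $v$ satisfies.

Let $V$ be the largest set of valuations satisfying the static laws such that, whenever $a$ is required at $v\in V$, some $a$-outcome of $v$ lies in $V$. It can be computed by repeatedly deleting offending valuations. All valuations that occur in Kripke models of $\mathcal T$ belong to $V$.

Idle fluents have no influence on laws. To see this, take two $0$-models of $\mathcal T$ on $V$. The first has all transitions to outcomes in $V$, and the second keeps only those of required actions. A law that fails in some Kripke model of $\mathcal T$ fails in one of these two.

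**Definition 2.3 (Automaton of a Problem)** *The automaton of $\Pi$ has states $Q=V\cup\{\mathit{fail}\}$. If $a$ is required at $v$, then $\delta(v,a)$ is the set of $a$-outcomes of $v$ in $V$. In all other cases $\delta(q,a)=\{\mathit{fail}\}$. The sets $I$ and $G$ consist of the members of $V$ that satisfy $\iota$ and $\gamma$, respectively.*

Runs start in $I$. A run is *bad* if it ends outside $G$.

**Definition 2.4 (Runner)** *A runner with memory $M$ is a deterministic automaton on $Q\times Z$, where $|Z|=M$. It starts in $I\times Z$, and each of its $a$-transitions $(q,z)\to(q',z')$ satisfies $q'\in\delta(q,a)$. It refutes a word if its run on that word, projected to $Q$, is bad.*

For each $M$ there are finitely many runners, up to renaming $Z$.

**Lemma 2.1** *A word is in $P_\infty$ if and only if it has no bad run. For finite $h$, it is in $P_h$ if and only if no runner with memory $2^h$ refutes it.*

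**Proof:** Suppose that a world $w$ of a model of $\mathcal T$ falsifies $\iota\to\langle a_1\rangle\cdots\langle a_L\rangle\gamma$. Select one successor for every world and every action required there. Follow the selected successors from $w$, going to *fail* at the first action that is not required. This gives a bad run. In an $h$-model the selection defines a runner with memory $2^h$, once it is extended arbitrarily to the missing states.

Conversely, a runner with memory $2^h$ defines an $h$-model of $\mathcal T$ on $V\times\{0,1\}^h$, whose transitions are the runner's transitions for required actions. This model is deterministic, so a refuted word is not in $P_h$. Finally, every bad run is the run of a runner that counts steps up to the length of the word. So a word with a bad run is outside some $P_h$, and hence outside $P_\infty$. □

The proof also shows that $P_\infty=\bigcap_{h\in\mathbb N}P_h$.

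## 3. How Many Idle Fluents Suffice

In this section $(Q,\delta,I,G)$ is any automaton with $n$ states in which $I$ and all sets $\delta(q,a)$ are nonempty. (A problem with $I=\emptyset$ has threshold $0$.) We fix a linear order on $Q$.

A *token* is a map $\tau:\mathfrak{Act}^*\to Q$ with $\tau(\varepsilon)\in I$ and $\tau(\pi a)\in\delta(\tau(\pi),a)$. It builds a run online, with no limit on its memory. Every runner defines a token. A set of tokens is *complete* if, for each word $\pi$ with a bad run, it contains a token with $\tau(\pi)\notin G$.

We shall replace a finite complete set of tokens by runners with small memory. The memory will consist of the positions of a game.

### 3.1 The Game

**Definition 3.1 (Position)** *A position consists of:*

- *a set $U\subseteq Q$;*
- *a map $p:\{0,\dots,n-1\}\to Q$ placing $n$ pebbles, whose image $S$ is the support;*
- *nonempty sets $A_1,\dots,A_n\subseteq S$, the levels, such that $i<j$ implies $A_j\subseteq A_i$ or $A_j\cap A_i=\emptyset$;*
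- *counters $c_1,\dots,c_n$, taken modulo $n(n+1)$.*

Intuitively, $U$ holds the ends of all runs and $S$ holds the states occupied by tokens. Each level follows the descendants of a state on which a pebble once stood.

The *$j$-cells* are the classes into which $S$ is divided by membership in $A_1,\dots,A_{j-1}$. The set $A_j$ lies within one $j$-cell, and level $j$ is *full* if $A_j$ is that whole cell. Some level is full. Otherwise each level would split a cell, and $S$ would fall into $n+1$ nonempty classes.

In each round, Planner picks an action $a$. Nature then picks a *layer*: a set $H$ of pairs $(q,q')$ with $q\in S$ and $q'\in\delta(q,a)$, such that every $q\in S$ has an $H$-successor. We write $H(X)$ for the set of successors of members of $X$. Level $j$ *leaks* if
$$H(A_j)\cap H(S\setminus A_j)\ne\emptyset.$$

Let $j$ be the least level that is full or leaks. The *priority* $r$ of the round is $2j$ if this level is full, and $2j+1$ otherwise. The next position is obtained as follows.

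1. The set $U$ becomes $\delta(U,a)$.
2. Each pebble moves to the least $H$-successor of its state. Of the pebbles arriving at one state, the one with the least number stays. The others are redistributed by a fixed rule so that the new support is $H(S)$. This is possible because $|H(S)|\le n$.
3. If $r=2j$, then $c_j$ increases by one. No other counter changes.
4. Each level $i$ with $2i<r$ is *kept*: $A_i$ becomes $H(A_i)$. Each other level is *restarted*: $A_i$ becomes $\{p(c_i\bmod n)\}$, for the new values of $p$ and $c_i$.

The result is again a position. Indeed, consider levels $i<i'$. If $i'$ is restarted, it is a singleton. If it is kept, then $i$ is kept and does not leak, so inclusion and disjointness are both preserved.

The initial position has $U=S=I$, with a fixed placement $p$, all counters $0$ and all levels equal to $\{p(0)\}$. Nature wins an infinite play if:

- no position of the play has both $S\subseteq G$ and $U\not\subseteq G$; and
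- the least priority that occurs infinitely often is even.

**Lemma 3.1** *There are at most $(n+1)^{6n}$ positions.*

**Proof:** For each state, record the greatest level containing it. For each level $j$, record the greatest $i<j$ with $A_j\subseteq A_i$. Use $0$ where there is none. These data determine the levels, because for $q\in A_j$ and $i<j$ we have $q\in A_i$ if and only if $A_j\subseteq A_i$. So the number of positions is at most
$$2^n\cdot n^n\cdot(n+1)^nn^n\cdot(n(n+1))^n\le(n+1)^{6n}.\qquad\square$$

### 3.2 From Tokens to the Game

**Lemma 3.2** *If there is a finite complete set of tokens, then Nature wins the game.*

**Proof:** Add tokens, if necessary, so that one starts in each state of $I$. When Planner has played $\pi$ and now picks $a$, Nature picks the layer of all pairs $(\tau(\pi),\tau(\pi a))$. The support is then always the set of occupied states, and completeness gives the first winning condition.

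Suppose that the least priority occurring infinitely often is $2j+1$. From some round on, level $j$ is always kept, so a token in $A_j$ stays in it. Each leak of level $j$ brings a further token into $A_j$. There are infinitely many such leaks and finitely many tokens, a contradiction. □

### 3.3 From the Game to Runners

Suppose that Nature wins. After making the forbidden positions losing sinks, we have a finite parity game. Such games are positionally determined (see Zielonka, 1998). So Nature has a winning strategy $\sigma$ that chooses the layer from the current position and action alone.

Every word now determines positions $z_0,z_1,\dots$ and layers $H_0,H_1,\dots$, where round $u$ leads from $z_u$ to $z_{u+1}$. We write $p_u$, $S_u$ and $A_i^u$ for the components of $z_u$.

The next lemma is the key step. It says that a choice made at a position which later recurs can always be undone.

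**Lemma 3.3 (Return)** *Let $s<t$ and $z_s=z_t$. If $(q,q')\in H_s$, then some path through $H_{s+1},\dots,H_{t-1}$ leads from $q'$ to $q$.*

**Proof:** Planner can repeat rounds $s,\dots,t-1$ forever. Since $\sigma$ wins, their least priority is even, say $2j$. In these rounds all levels below $j$ are kept and do not leak. Membership in each of these levels is therefore preserved along every edge.

For $s\le u\le t$, let $X_u$ consist of the states of $S_u$ that lie in the same levels below $j$ as $q$ does at time $s$. Then $X_u$ is a $j$-cell of $z_u$, and $H_u(X_u)=X_{u+1}$ for $u<t$. Since $z_t=z_s$, we have $q\in X_t$.

For $s<u\le t$, let $C_u\subseteq X_u$ be the set of states reachable at time $u$ from $q'$ at time $s+1$. It suffices to find one $u$ with $C_u=X_u$, since this equality then persists until time $t$.

Let $m_u$ be the least number of a pebble in the nonempty set $C_u$. This pebble moves into $C_{u+1}$, and it is removed from its new state only if a pebble with a smaller number stays there. Hence $m_u$ never increases, and it decreases at most $n-1$ times.

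The counter $c_j$ has the same value at times $s$ and $t$. So priority $2j$ occurs at least $n(n+1)\ge n^2+1$ times in rounds $s,\dots,t-1$. Let $u_0<\dots<u_{n^2}$ be the first such rounds. Each of them restarts level $j$, at the next pebble in cyclic order.

Divide the first $n^2$ of these restarts into $n$ blocks of $n$ consecutive ones. On one block, $m_{u_k+1}$ is constant. That block uses every pebble, so for some $k<n^2$ we have
$$A_j^{u_k+1}\subseteq C_{u_k+1}.$$
Level $j$ is then kept until time $u=u_{k+1}$, when it is full. Thus the $j$-cell $A_j^u$ satisfies $A_j^u\subseteq C_u\subseteq X_u$. As $X_u$ is a $j$-cell too, the three sets are equal. □

**Lemma 3.4** *If Nature wins the game, then the runners with memory $(n+1)^{6n}$ form a complete set.*

**Proof:** Take a word of length $L$ with a bad run. As $\sigma$ wins, there is a state $q^*\in S_L\setminus G$. Let $Y_t$ be the set of states in $S_t$ from which a path through $H_t,\dots,H_{L-1}$ leads to $q^*$. Every state of $S_{t+1}$ has a predecessor in $S_t$, so $Y_0$ is a nonempty subset of $I$.

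For each position $z$ and state $q$, consider the *last* time $t<L$ with $z_t=z$ and $q\in Y_t$, if there is one. Let $\kappa(q,z)$ be an $H_t$-successor of $q$ in $Y_{t+1}$. Elsewhere define $\kappa$ arbitrarily.

Our runner starts in $Y_0$ and keeps the current position of the game in its memory. At $(q,z)$, on reading $a$, it computes the layer $H=\sigma(z,a)$ and the next position. It moves to $\kappa(q,z)$ if this is an $H$-successor of $q$, and to the least $H$-successor otherwise. Its state always lies in the support, and its behavior on unreachable pairs is irrelevant.

We show by induction that the runner is in $Y_s$ at each time $s$. Suppose it is at $q\in Y_s$, where $s<L$, and moves to $q'$. Let $t\ge s$ be the time used to define $\kappa(q,z_s)$.

- If $t=s$, then $q'=\kappa(q,z_s)\in Y_{s+1}$.
- If $t>s$, then Lemma 3.3 gives a path from $q'$ to $q\in Y_t$. Again $q'\in Y_{s+1}$.

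The runner therefore ends at $q^*$. Lemma 3.1 bounds its memory. □

There are finitely many runners with a given memory, so Lemmas 3.2 and 3.4 give:

**Theorem 3.1** *The following are equivalent:*

1. *There is a finite complete set of tokens.*
2. *Nature wins the game.*
3. *The runners with memory $(n+1)^{6n}$ form a complete set.*

**Theorem 3.2** *Let $\Pi$ have $f$ fluents, and let $n=|V|+1\le 2^f+1$. If $\theta(\Pi)$ is finite, then*
$$\theta(\Pi)\le\lceil 6n\log_2(n+1)\rceil=O(f2^f).$$

**Proof:** By Lemma 2.1, $P_h=P_\infty$ if and only if the runners with memory $2^h$ form a complete set. Apply Theorem 3.1. □

## 4. The Effect of One Contraction

We now show that a single application of Varzinczak's contraction operator can produce a threshold of this order.

### 4.1 Contracting a Deterministic Theory

A theory is *complete deterministic* if it consists of the laws
$$\langle a\rangle\top,\qquad\beta_{a,p}\to[a]p,\qquad\neg\beta_{a,p}\to[a]\neg p$$
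for all actions $a$ and fluents $p$, where the $\beta_{a,p}$ are Boolean. Each action is then a function on valuations. Every run is the run of a runner with memory $1$, so every problem over such a theory has threshold $0$.

Let $\chi_v$ be the conjunction of the literals of a valuation $v$.

**Lemma 4.1** *Let $\mathcal T$ be complete deterministic, and let $v'$ differ from the $a$-outcome of $v$. Contracting $\chi_v\to[a]\neg\chi_{v'}$ from $\mathcal T$ with Algorithm 2 of Varzinczak (2010) has a single output, which is modular and of polynomial size. Its automaton is that of $\mathcal T$ with the one extra transition $v'\in\delta(v,a)$.*

**Proof:** The only prime implicants that the algorithm considers are $\chi_v$ and $\chi_{v'}$, so there is one output. A set of effect laws entails the contracted law exactly when one of its members forbids the transition from $v$ to $v'$. The algorithm replaces each law $\varphi\to[a]\psi$ that does so with
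$$(\varphi\wedge\neg\chi_v)\to[a]\psi\qquad\text{and}\qquad(\varphi\wedge\chi_v)\to[a](\psi\vee\chi_{v'}).$$
The other laws that it adds have consequents $\neg\chi_{v'}\vee\ell$ with $\ell\in v'$, and these are tautologies. So exactly one outcome is added. Every valuation still occurs in a model, which gives modularity. □

We can therefore describe our examples as automata, under three conventions.

First, states are coded by valuations, and an action fixes every valuation for which nothing is said. Our actions only test, overwrite, copy, increment or decrement binary fields, or consult small tables. The formulas $\beta_{a,p}$ thus have polynomial size, and so do $\iota$ and $\gamma$.

Second, we may impose a regular *format* on plans. We add the states of a complete deterministic automaton for the format, and put its initial state in $I$. Of its states, exactly the accepting ones go in $G$. The run from this initial state refutes exactly the words outside the format.

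Third, we use states $\mathit{ready}$, $\mathit{wait}$, $\mathit{done}$, $\mathit{err}$, $\mathit{coin}$, $\mathit{side}_0$, $\mathit{side}_1$ and the following actions, for $b\in\{0,1\}$.

| Action | Effect |
|---|---|
| $\mathsf{ask}$ | $\mathit{ready}\mapsto\mathit{coin}$ |
| $\mathsf{toss}$ | $\mathit{coin}\mapsto\mathit{side}_0$ or $\mathit{side}_1$ |
| $\mathsf{say}_b$ | $\mathit{side}_b\mapsto\mathit{ready}$, $\ \mathit{side}_{1-b}\mapsto\mathit{wait}$ |
| $\mathsf{reset}$ | $\mathit{ready}\mapsto\mathit{done}$, $\ \mathit{wait}\mapsto\mathit{ready}$ |

The transition from *coin* to $\mathit{side}_1$ is the one added by contraction. The state *ready* is initial, and runners starting there are called *advisers*. Outside the format automaton, the valuations not in $G$ are *ready*, *wait* and *err*.

Plans will be sequences of *episodes*, each ending with its only $\mathsf{reset}$. An episode *follows* an adviser that begins it at *ready* if the adviser is at *ready* after each of its $\mathsf{say}$ actions. The adviser ends the episode at *done* if it is followed, and at *ready* otherwise.

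### 4.2 Fair Arbiters

An *arbiter* for $k$ clients is a finite deterministic machine that reads pairs of distinct clients and declares one member of each pair the winner. It is *fair* if, on every infinite input, each client that loses infinitely often also wins infinitely often. The next lemma is a version of the factorial memory bounds for infinite games (Dziembowski, Jurdziński, & Walukiewicz, 1997; Horn, 2005).

**Lemma 4.2** *A fair arbiter for $k$ clients has at least $k!$ states.*

**Proof:** We use induction on $k$, the case $k=1$ being trivial. Discard the unreachable states. The arbiter is then fair from every state.

For a client $i$, consider the graph of the transitions that $i$ does not win. Let $Z_i$ be a strongly connected component of this graph that no edge of the graph leaves. In the states of $Z_i$, client $i$ wins every pair that contains it. Otherwise a loss of $i$ would lie on a cycle on which $i$ never wins, contradicting fairness.

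The pair $\{i,j\}$ has only one winner, so the sets $Z_i$ are pairwise disjoint. Each $Z_i$ is closed under inputs that avoid $i$, and is thus a fair arbiter for the other $k-1$ clients. Hence there are at least $k\cdot(k-1)!$ states. □

### 4.3 The Lower Bound

**Theorem 4.1** *For every sufficiently large $f$ there is a problem $\Pi$ with $f$ fluents, thirteen actions and size polynomial in $f$ such that*
$$(f-4)\,2^{f-2}\le\theta(\Pi)<\infty.$$
*Its theory is modular and results from a complete deterministic theory by one contraction. It has a plan for every $h<\theta(\Pi)$, and none for $h\ge\theta(\Pi)$.*

**Proof:** Let $k=2^{f-2}$. We add states $\mathit{in}_i$ and $\mathit{out}_i$ for $i\in\mathbb Z_k$, and make all $\mathit{in}_i$ initial. These states use half of the valuations. The other half accommodates the remaining states, whose number is constant. The new actions are:

| Action | Effect |
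|---|---|
| $\mathsf{rot}$ | adds $1$ to the index $i$ |
| $\mathsf{swap}$ | exchanges the indices $i=0$ and $i=1$ |
| $\mathsf{drain}_b$ | $\mathit{out}_b\mapsto\mathit{in}_b$, $\ \mathit{in}_{1-b}\mapsto\mathit{coin}$ |
| $\mathsf{keep}_b$ | $\mathit{side}_0\mapsto\mathit{in}_{1-b}$, $\ \mathit{side}_1\mapsto\mathit{out}_{1-b}$ |
| $\mathsf{claim}_b$ | $\mathit{side}_0\mapsto\mathit{in}_{1-b}$, $\ \mathit{side}_1\mapsto\mathit{err}$ |

In addition, $\mathsf{reset}$ sends each $\mathit{out}_i$ to $\mathit{in}_i$. Put $R_b=\mathsf{ask}\ \mathsf{toss}\ \mathsf{say}_b\ \mathsf{drain}_b\ \mathsf{toss}$. The format consists of all sequences of episodes of the form
$$(\mathsf{rot}+\mathsf{swap}+R_0\,\mathsf{keep}_0+R_1\,\mathsf{keep}_1)^*\,(R_0\,\mathsf{claim}_0+R_1\,\mathsf{claim}_1)\ \mathsf{reset}.$$

We regard each pair $(\mathit{in}_i,\mathit{out}_i)$ as a *tank*, which $\mathsf{rot}$ and $\mathsf{swap}$ carry from index to index. In $R_b$, the tank at index $b$ *wins* and the tank at index $1-b$ *loses*. A tank is *refilled* when it wins and at each $\mathsf{reset}$. When it loses, each runner at its *in* state chooses whether to leave. A claim is safe only if none does.

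*For large $h$ there is no plan.* Let the adviser $\rho$ keep a queue of the tanks. When asked, it compares the tanks at indices $0$ and $1$, tosses the index of the one nearer the front, and moves that tank to the back.

While $\rho$ is followed, each loss of a tank decreases the number of tanks ahead of it, and only a win increases this number. So in an episode that follows $\rho$, a tank loses at most $k-1$ times between refills.

For each tank and each $s\in\{1,\dots,k-1\}$, take a runner that starts in this tank. It tosses $1$ at the tank's $s$-th loss since the last refill (or since the start), and $0$ otherwise.

Now consider a word in the format. If no episode follows $\rho$, then $\rho$ ends at *ready* and refutes the word. If some episode does, the loss in its final $R_b$ is the losing tank's $s$-th for some $s\le k-1$. The claim then sends the corresponding runner to *err*, unless it is there already. All these runners have finite memory, and there are finitely many of them. By Lemma 2.1, $P_h=P_\infty=\emptyset$ for large $h$.

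*For $2^h<k!$ there is a plan.* We simulate all the finitely many runners with memory $2^h$, and build a word episode by episode. Between episodes, every adviser will be at *ready* or *done*, and every runner that started in a tank will be at some $\mathit{in}_i$.

Choose an adviser $\rho$ that is at *ready*. For $i<j$, fix a word $u_{ij}$ over $\mathsf{rot}$ and $\mathsf{swap}$ that takes $i$ to $0$ and $j$ to $1$, and a word $u'_{ij}$ that undoes it. To *play the pair* $\{i,j\}$ is to append
$$u_{ij}\ R_b\ \mathsf{keep}_b\ u'_{ij},$$
where $b$ is the side that $\rho$ tosses when asked. Then $\rho$ is again at *ready*. Both the winner and the new memory value of $\rho$ depend only on the pair and the old memory value. This defines an arbiter with $2^h$ states. By Lemma 4.2, there is an infinite sequence of pairs on which some tank loses infinitely often and wins only finitely often.

Play this sequence. After some $R_b$, no runner is at $\mathit{side}_1$. Otherwise, after its last win, the starved tank would lose infinitely many runners from its *in* state without regaining any. At the first such $R_b$, we end the episode with $\mathsf{claim}_b\ \mathsf{reset}$. No runner enters *err*, and $\rho$ reaches *done*.

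After finitely many episodes all advisers are at *done*, and the word is in $P_h$.

It follows that $\theta(\Pi)\ge\log_2k!\ge k\log_2(k/e)\ge(f-4)2^{f-2}$. The last assertion of the theorem holds because $P_\infty=\emptyset$. □

**Corollary 4.1** *The largest finite threshold of a planning problem with $f$ fluents is $\Theta(f2^f)$.*

## 5. Complexity Issues

An engineer who does not know how much hidden state there is may ask whether the goal remains achievable for every finite amount of it. She may also ask whether hidden state matters at all. In both questions, the vocabulary is part of the input.

**Theorem 5.1** *It is 2EXPTIME-complete to decide whether $\theta(\Pi)$ is finite, and also whether $P_h\ne\emptyset$ for all finite $h$. Both problems remain hard for modular theories that result from a complete deterministic theory by one contraction.*

**Proof:** See Appendix A. □

**Theorem 5.2** *It is 2EXPSPACE-complete to decide whether $\theta(\Pi)=0$, and also whether $P_0\ne\emptyset$. Both problems remain hard for modular theories under the promise that $\theta(\Pi)\le1$.*

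**Proof:** See Appendix B. □

The theories used for Theorem 5.2 have exponentially many uncertain transitions, so we make no claim there about a single contraction.

For comparison, Lemma 2.1 shows that deciding $P_\infty\neq\emptyset$ is conformant planning, which is EXPSPACE-complete (Haslum & Jonsson, 1999). Identifying worlds with valuations thus makes plan existence exponentially harder.

## 6. Related Work

Varzinczak (2010) adopts worlds as valuations for convenience, and notes that his constructions can also be stated for standard models. He changes laws, on which the two semantics agree (Section 2.3). To our knowledge, the dependence of plans on idle fluents has not been studied.

The closest work is on population control (Bertrand et al., 2019) and explorable automata (Hazard & Kuperberg, 2023; Hazard, Idir, & Kuperberg, 2024). Condition 1 of Theorem 3.1 says that the automaton with accepting states $Q\setminus G$ is explorable, with several initial states allowed. These authors prove EXPTIME-completeness for explicitly given automata, so the upper bounds in Theorem 5.1 can also be derived from their work.

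Our layers, our leaks and the counting argument of Lemma 3.2 come from Bertrand et al. So does the idea of removing tokens one episode at a time, and the coffee machine of the Introduction is essentially their splitting gadget. The use of nested sets with ordered priorities follows the determinization constructions of Safra (1988) and Piterman (2007).

That line of work measures the number of tokens, whereas idle fluents measure the memory of each token separately. Bertrand et al. let the tokens split evenly, which requires them to coordinate. Hazard et al. (2024, Lemma 3.4) decompose an explorable automaton into deterministic ones, each of which stores the positions of all tokens. Lemmas 3.3 and 3.4 remove the coordination, and give each token $O(n\log n)$ bits however many tokens are needed. The automata of Theorem 4.1 show that this order is optimal, even over a fixed alphabet and with a single nondeterministic choice.

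Delb, Orlikowski, Sinclair-Banks, Spenner, and Węgrzycki (2026) prove that it is EXPSPACE-hard to decide whether some word is accepted, from every state, under all completions of a partial deterministic automaton. This is essentially the explicit form of the question whether $P_0\ne\emptyset$. Barceló, Reutter, and Libkin (2013) obtained a related result for regular expressions with variables. The lower bound of Theorem 5.2 is a succinct version of the argument of Delb et al., in which each completion watches one tape cell.

The difference between uncertainty that is resolved once and uncertainty that is resolved at each step also appears in robust probabilistic planning (Bovy, Suilen, Junges, & Jansen, 2024).

## 7. Concluding Remarks

When worlds are valuations, the vocabulary of an action theory limits the memory of the environment, and plans can exploit this limit. We have determined how far the vocabulary may have to grow before the limit stops mattering: either it always matters, or $O(f2^f)$ idle fluents suffice. One contraction of a complete deterministic theory can make that many necessary.

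We have treated sequential plans only. Plans that branch on observations define a threshold in the same way, and we do not know its order of growth. When the threshold is infinite, one may also ask how many idle fluents are needed for the semantics to agree on plans of length at most $L$. The proof of Lemma 2.1 gives $\lceil\log_2(L+1)\rceil$, and we leave open which growth rates occur.

## Appendix A. Proof of Theorem 5.1

**Upper bounds.** The automaton of $\Pi$ can be computed in exponential time. By Lemma 2.1 and Theorem 3.1, the threshold is finite if and only if Nature wins the game. The game has at most $(n+1)^{6n}$ positions, at most $2^{n^2}$ layers for each position and action, and at most $2n$ priorities. A parity game of size $N$ with $d$ priorities can be solved in time $N^{O(d)}$ by the recursive algorithm (Zielonka, 1998). This is doubly exponential in the size of $\Pi$.

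All $P_h$ are nonempty if and only if $P_\infty\ne\emptyset$ or $\theta(\Pi)=\infty$. The first alternative is a reachability question on subsets of $Q$, which is also decidable in doubly exponential time.

**Lower bounds.** The class 2EXPTIME equals alternating exponential space (Chandra, Kozen, & Stockmeyer, 1981). Fix an alternating machine for a 2EXPTIME-complete language. On input $w$ it stays within cells $0,\dots,2^m-1$, where $m$ is polynomial in $|w|$, and it starts at cell $0$. We may assume that all computations halt, that the initial state is not halting, and that each step is selected by a universal bit followed by an existential bit. Let $w_i$ be the initial symbol of cell $i$.

To the states of Section 4.1 we add $\mathit{cell}(i,d,x)$, for $i,d\in\mathbb Z_{2^m}$ and tape symbols $x$. This says that cell $i$ is at offset $d$ from the head and holds $x$. The states $\mathit{cell}(i,i,w_i)$ are initial, and $\mathsf{reset}$ sends $\mathit{cell}(i,d,x)$ to $\mathit{cell}(i,i,w_i)$.

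For each machine transition $t$ that reads $x$, writes $y$ and moves the head by $e$, there is an action $\mathsf{step}_t$ with
$$\mathit{cell}(i,d,x')\mapsto\begin{cases}\mathit{cell}(i,d-e,x')&\text{if }d\ne0,\\ \mathit{cell}(i,-e,y)&\text{if }d=0\text{ and }x'=x,\\ \mathit{err}&\text{otherwise.}\end{cases}$$

An episode is a sequence of factors $\mathsf{ask}\ \mathsf{toss}\ \mathsf{say}_b\ \mathsf{step}_t$, followed by $\mathsf{reset}$. In each factor, $b$ must be the universal bit of $t$. The transitions must lead the finite control from its initial state to an accepting one. The format consists of all sequences of episodes.

The runs from the cell states are deterministic. On a word in the format, they all avoid *err* if and only if every episode describes an accepting computation on $w$. By Lemma 4.1, the theory has the required form.

In all cases $P_\infty=\emptyset$. Indeed, on a word in the format, the run from *ready* that contradicts the first $\mathsf{say}$ of every episode is bad.

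Suppose that $w$ is accepted, and fix $h$. Choose an adviser with memory $2^h$ that is at *ready*. Play an episode whose universal bits are its tosses and whose existential bits come from a winning strategy. This sends the adviser to *done*, and sends no runner to *err*. Repeating this finitely often gives a word in $P_h$. So all $P_h$ are nonempty and $\theta(\Pi)=\infty$.

Suppose that $w$ is rejected. Take an adviser that stores the current machine configuration and tosses according to a winning strategy of the universal player. No episode that describes an accepting computation follows it. So this adviser, the cell runners and the format runner together refute every word. Hence $P_h=\emptyset$ for large $h$, and $\theta(\Pi)$ is finite. □

## Appendix B. Proof of Theorem 5.2

**Upper bounds.** There are at most $n^{1+n|\mathfrak{Act}|}$ runners with memory $1$. Guess a word letter by letter, storing the state of each of them and the set of ends of all runs. By Lemma 2.1, this finds a word in $P_0$, or in $P_0\setminus P_\infty$, in nondeterministic doubly exponential space. Savitch's theorem gives both upper bounds.

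**Lower bounds.** Put $K=2^m$, with $m\ge1$ given in unary. Consider a deterministic machine with a fixed tape alphabet and an initially blank circular tape of $2^K$ cells, whose head advances by one cell at every step. Acceptance for such machines is 2EXPSPACE-hard. The finite control first writes the input of an ordinary Turing machine, and then simulates one of its steps per revolution, delaying its output by one cell to handle left moves. We may assume that the first step writes a nonblank symbol and that the machine makes at least two steps.

Besides *err*, we use these states:

- $\mathit{cell}(i,x,y)$, for $0\le i\le K$, tape symbols $x$ and $y\in\{\mathit{same},\mathit{other}\}$;
- $\mathit{coin}_i$ and $\mathit{side}_{i,b}$, for $0\le i<K$ and $b\in\{0,1\}$;
- $\mathit{check}(j,i,e,r)$, for $0\le j<K$, $0\le i\le K$ and bits $e,r$.

Here $i$ counts the bits of an address. A check state watches bit $j$, with expected value $e$ and carry $r$. The initial states are $\mathit{cell}(0,\mathrm{blank},\mathit{same})$ and all $\mathit{check}(j,0,0,1)$. Outside the format automaton, *err* is the only valuation not in $G$.

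The actions are as follows.

- $\mathsf{load}_x$ sends $\mathit{cell}(i,x,\mathit{same})$ to $\mathit{coin}_i$, for $i<K$.
- $\mathsf{toss}$ sends $\mathit{coin}_i$ to $\mathit{side}_{i,0}$ or $\mathit{side}_{i,1}$.
- $\mathsf{cmp}_{x,b}$ sends $\mathit{side}_{i,b}$ to $\mathit{cell}(i,x,\mathit{same})$, and $\mathit{side}_{i,1-b}$ to $\mathit{cell}(i,x,\mathit{other})$.
- $\mathsf{bit}_b$ sends cell and check states with $i=K$ to *err*. In a check state with $i<j$, it replaces $r$ by $r\wedge b$. In one with $i=j$, it leads to *err* if $b\ne e$, and otherwise replaces $e$ by $e\oplus r$. It then increases $i$ in all cell and check states not sent to *err*.
- $\mathsf{write}_{x,x'}$ sends $\mathit{check}(j,K,e,r)$ to $\mathit{check}(j,0,e,1)$. It sends $\mathit{cell}(K,x,\mathit{same})$ to $\mathit{cell}(0,x',\mathit{same})$, and each $\mathit{cell}(K,x'',\mathit{other})$ to $\mathit{cell}(0,x'',\mathit{same})$. All other cell and check states go to *err*.

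Let $B_b=\big(\prod_x\mathsf{load}_x\ \mathsf{toss}\ \mathsf{cmp}_{x,b}\big)\,\mathsf{bit}_b$. The format consists of the sequences of factors $(B_0+B_1)^*\,\mathsf{write}_{x,x'}$ whose pairs $(x,x')$ of read and written symbols take the finite control from its initial state to acceptance.

We code $\mathit{side}_{i,0}$ and $\mathit{side}_{i,1}$ so that they differ in one fluent. The theory is then complete deterministic, except that $\mathsf{toss}$ leaves this fluent unconstrained at the states $\mathit{coin}_i$. It is modular and has polynomial size.

Consider a word in the format. The check runs all avoid *err* if and only if every factor has exactly $K$ bits, and successive factors spell the addresses $0,1,2,\dots$ modulo $2^K$, least significant bit first. Assume that this is so.

A runner with memory $1$ that starts in the initial cell state is determined by the vector $\alpha\in\{0,1\}^K$ of its choices at the coins. It reaches a $\mathsf{write}$ with the flag *same* exactly when the current address is $\alpha$. It therefore stores the content of cell $\alpha$, and enters *err* exactly when a $\mathsf{write}$ misreports that content. Hence $P_0$ consists of the code of the accepting computation if there is one, and is empty otherwise.

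With memory $2$, a runner can act as address $0$ until the first $\mathsf{write}$ and as address $1$ afterwards. On the code of the computation, it stores a nonblank symbol in the first step. It enters *err* in the second step, which reads a blank. So $P_1=P_\infty=\emptyset$.

Thus $\theta(\Pi)=1$ if the machine accepts, and $\theta(\Pi)=0$ otherwise. Since 2EXPSPACE is closed under complement, both problems are hard. □
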